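# SELF-SELECTED VAW ENSEMBLES FOR OSCILLATING DRIFT WITH CHANGING PERIODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-length bounds on dynamic regret, such as the bound of Rokhlin and Karapetyants (2025) for an ensemble of Vovk-Azoury-Warmuth (VAW) forecasters, become linear in the horizon $T$ when the regression coefficients keep oscillating. We consider comparators that are sums of $k$ bounded oscillations with unknown, changing frequencies in $[-\pi,\pi]$. The frequencies may be arbitrarily close and may cross. We assume that the data are bounded and that the conditional second moment matrix of the $d$ features is bounded below. The labels are otherwise arbitrary. For each fixed $s$ we construct a VAW ensemble that uses $dT^{s+O(1)}$ arithmetic operations, whatever $k$ is. Its expected regret against every non-random comparator with constant amplitudes and polynomial phases of degree at most $s$ is $(k\ln T)^{O(s)}$. For varying amplitudes and smooth phases it is minimax optimal up to a factor of the same form. In time series prediction the bounds hold for every bounded sequence. The ensemble selects its experts by examining its own past predictions.

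*2020 Mathematics Subject Classification.* Primary 68W27; Secondary 68Q32, 62M20.

*Key words and phrases.* Vovk-Azoury-Warmuth algorithm; dynamic regret; hints; chirps.

## 1. Introduction

Dynamic regret compares an online learner with a moving sequence $\mathbf u=(u_1,\dots,u_T)$. It is usually bounded in terms of the path length $P_T(\mathbf u)=\sum_t|u_{t+1}-u_t|$. For linear regression, Jacobsen and Cutkosky [15] obtained such bounds by discounting the VAW forecaster [1, 21]. Rokhlin and Karapetyants [20] combined discounted forecasters by another VAW forecaster and proved the bound $O(\ln^2T+\sqrt{TP_T(\mathbf u)})$. For curved losses on bounded domains the optimal order is $T^{1/3}P_T(\mathbf u)^{2/3}$ [2]; see [16, 22, 23] for recent refinements.

The experiments in [20] include a case that none of these bounds covers: each coefficient is a sinusoid with its own period. The path length is then of order $T$. Every method tested there has mean squared error above $0.26$, although the noise variance is $0.04$. We study oscillating drift in the harder form where the periods themselves change:

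$$u_t=\operatorname{Re}\sum_{j=1}^k a_{j,t}e^{i\varphi_j(t)}.\tag{1.1}$$

A term with a constant amplitude and a polynomial phase is called a chirp.

The obstacle is computational. Exponential weighting, as in [11], gives logarithmic regret against sums of $k$ chirps of degree $s$, but its direct implementation enumerates $T^{\Theta(ks)}$ tuples of phases. Covering a family of dynamical models [13] has the same drawback. The dictionary method of [24] is efficient, but its bound for a persistent oscillation is of order $\sqrt T$.

For constant frequencies there are efficient estimators that need no frequency gap [5, 14, 18]. They rely on the fact that a sum of sinusoids satisfies a linear recurrence. A single chirp already requires recurrences of total order $\Omega(\sqrt T)$ (Remark 5.3). Work on changing frequencies includes local analysis of notch filters [17], recovery of well-separated components [7], and detection of one chirp in Gaussian noise [3]. To our knowledge, for $s\ge2$ no algorithm was known whose regret is polynomial in $k\ln T$ and whose running time is polynomial in $k$ and $T$.

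We give such an algorithm for each fixed $s$ (Theorem 5.1). It assumes bounded data, bounded amplitudes and frequencies, and a lower bound on the conditional second moments of the features. No separation of the components is needed. The same algorithm attains the minimax rates for varying amplitudes and smooth phases, up to a factor $(k\ln T)^{O(s)}$ (Proposition 5.2). In particular, the path length of $\mathbf u$ is replaced by the path length of its amplitudes.

The construction starts from an idea of [15] that is questioned in [20, Remark 3.4]: to use the learner's own prediction as a hint. We use only *past* predictions, so the definition is not circular, and we use them to choose the features of the experts. If these predictions were close to the comparator, they reveal its components. If they were far from it, the curvature of the loss pays for a poor choice. Lemma 3.1 makes this precise. It shows that a selection rule may lose a polynomial factor and still yield a regret bound with leading constant one. Lemma 4.3 provides such a rule for chirps. Averages of a learner's own iterates were used earlier to obtain fast rates against a fixed comparator in [6, 10].

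## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. For an interval $I$ of integers put $\|v\|_I^2=\sum_{t\in I}|v_t|^2$. The integer $s\ge1$ is fixed, $T\ge2$, and $C_s$ denotes constants depending only on $s$. Running time is counted in operations of exact real arithmetic, including evaluations of elementary functions.

In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t$, and then sees $y_t$. Its dynamic regret is

$$R_T(\mathbf u)=\frac12\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T\ell_t(u_t),\qquad \ell_t(w)=\frac12(\langle w,x_t\rangle-y_t)^2 .$$

Let $\mathscr F_t$ be generated by the first $t$ rounds. We assume that

$$|x_t|\le a,\qquad |y_t|\le Y,\qquad \mathsf E(x_tx_t^\top\mid\mathscr F_{t-1})\succeq\mu I_d,\quad \mu>0.\tag{2.1}$$

The label may depend on $x_t$ and on the past in any way. Prediction of an arbitrary bounded time series is the case $d=1$, $x_t\equiv1$.

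The comparators have the form (1.1), where $a_{j,t}\in\mathbb C^d$, the phases $\varphi_j\in C^{s+1}[1,T]$ are real, and

$$|u_t|\le R,\qquad |a_{j,t}|\le R,\qquad |\varphi_j'|\le\pi .\tag{2.2}$$

Their irregularity is measured by

$$P=\sum_{j=1}^k\sum_{t=1}^{T-1}|a_{j,t+1}-a_{j,t}|,\qquad V=\sum_{j=1}^k\int_1^T|\varphi_j^{(s+1)}(t)|\,dt .$$

For a sum of chirps of degree at most $s$ we have $P=V=0$.

We need two standard tools. Given features $\phi_t\in\mathbb R^p$ and scalar targets $q_t$, the VAW forecaster predicts $\hat q_t=\phi_t^\top S_t^{-1}\sum_{\tau<t}q_\tau\phi_\tau$, where $S_t=\lambda I_p+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$. For every $\alpha\in\mathbb R^p$,

$$\sum_t(\hat q_t-q_t)^2-\sum_t(\langle\alpha,\phi_t\rangle-q_t)^2\le\lambda|\alpha|^2+\sum_tq_t^2\,\phi_t^\top S_t^{-1}\phi_t,\tag{2.3}$$

and $\sum_t\phi_t^\top S_t^{-1}\phi_t\le p\ln\big(1+\sum_t|\phi_t|^2/(\lambda p)\big)$; see [1], [4, Section 11.8].

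Now let the targets $q_t\in\Lambda\mathbb B$ be vectors. Let $B$ be an interval and $\mathscr V\subset\mathbb R^B$ a subspace. Take an orthonormal basis of $\mathscr V$ as the features, run VAW with $\lambda=T^{-7}$ in each coordinate, and project the forecast onto $\Lambda\mathbb B$. We call this *the VAW expert on $\mathscr V$*. Summing (2.3) over the coordinates gives

$$\|\hat q-q\|_B^2\le\|v-q\|_B^2+T^{-7}\|v\|_B^2+\Lambda^2\dim\mathscr V\,\ln(1+T^7),\qquad v\in\mathscr V^d.\tag{2.4}$$

The second tool is the aggregation of $N$ sleeping experts [9] with forecasts $\hat q^{\,e}_t\in\Lambda\mathbb B$. All weights start at $1$. The forecast $\hat q_t$ is the weighted mean over the awake experts, or $0$ if there are none. The weight of each awake expert is then multiplied by $\exp\big((|\hat q_t-q_t|^2-|\hat q_t^{\,e}-q_t|^2)/(8\Lambda^2)\big)$. The function $\exp(-|\cdot-q_t|^2/(8\Lambda^2))$ is concave on $\Lambda\mathbb B$, so the total weight does not increase. Hence an expert $e$ that is awake exactly on $B$ satisfies

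$$\|\hat q-q\|_B^2\le\|\hat q^{\,e}-q\|_B^2+8\Lambda^2\ln N.\tag{2.5}$$

## 3. Past predictions as hints

Consider the linear game in which the learner chooses $z_t\in\mathbb B$ and then sees $r_t\in\mathbb B$. We play it by means of a forecaster whose output $\hat q_t$ may depend on the earlier targets $q_\tau$ and on the earlier decisions $z_\tau$, $\tau<t$. Fix $Q\ge1$ and $\nu\in(0,1]$, and put $\Lambda=2Q/\nu$. Round $t$ consists of three steps.

1. Let $z_t$ be the projection of $\hat q_t$ onto $\mathbb B$.
2. Put $\tilde r_t=r_t-\langle r_t,z_t\rangle z_t$ if $|\hat q_t|>1$ and $\langle r_t,z_t\rangle>0$. Otherwise put $\tilde r_t=r_t$.
3. Give the forecaster the target $q_t=z_t+(Q/\nu)\tilde r_t$, which lies in $\Lambda\mathbb B$.

Step 2 is a form of the constraint reduction of [6]; see also [23].

**Lemma 3.1.** *Suppose that for an interval $I$ and a sequence $u_t\in\mathbb B$,*

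$$\|\hat q-q\|_I^2\le\|u-q\|_I^2+Q\|u-z\|_I^2+\Gamma\Lambda^2.\tag{3.1}$$

*Then*

$$\sum_{t\in I}\langle r_t,u_t-z_t\rangle\le\nu\|u-z\|_I^2+\frac{2Q\Gamma}{\nu}.$$

*Proof.* The vector $\hat q_t-z_t$ is a nonnegative multiple of $z_t$, and it is nonzero only if $|z_t|=1$. Hence step 2 gives

$$\langle\tilde r_t,\hat q_t-z_t\rangle\le0,\qquad \langle r_t,u_t-z_t\rangle\le\langle\tilde r_t,u_t-z_t\rangle .$$

By the first inequality, $|\hat q_t-q_t|\ge|z_t-q_t|$. By the second,

$$|\hat q_t-q_t|^2-|u_t-q_t|^2\ge\frac{2Q}{\nu}\langle r_t,u_t-z_t\rangle-|u_t-z_t|^2 .$$

Sum over $I$, apply (3.1), and use $Q+1\le2Q$. □

Thus the coefficient $Q$ of the hint error becomes an arbitrarily small $\nu$. It remains to construct an efficient forecaster that satisfies (3.1) with $Q$ and $\Gamma$ polynomial in $k\ln T$ and independent of $\Lambda$.

## 4. Selection of experts and the ensemble algorithm

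Let $\mathscr C_k(I)$ be the set of $\mathbb B$-valued sequences

$$u_t=\sum_{j=1}^kc_je^{i\varphi_j(t)},\quad t\in I,\qquad c_j\in\mathbb C^d,\quad|c_j|\le T,$$

where the $\varphi_j$ are real polynomials of degree at most $s$ and $|\varphi_j'|\le5$ on the convex hull of $I$. Put

$$L=\lceil10\ln T\rceil,\qquad K=C_0kL,\qquad W(x)=(1-x^2)_+^L .$$

The integer $C_0$ depends only on $s$. It is taken large enough for the numerical inequalities below.

We begin with two estimates of a classical type. The first is a non-stationary phase bound.

**Lemma 4.1.** *Let $\theta$ be a real polynomial, $\tau\in\mathbb Z$ and $h\ge L$. Suppose that $\operatorname{dist}(\operatorname{Re}\theta'(\zeta),2\pi\mathbb Z)\ge4L/h$ for all complex $\zeta$ with $|\zeta-\tau|\le h$. Then*

$$\Big|\sum_{t\in\mathbb Z}W\Big(\frac{t-\tau}h\Big)e^{i\theta(t)}\Big|\le10he^{-L}.$$

*Proof.* Put $\theta_l(t)=\theta(t)-2\pi lt$. By Poisson summation the sum equals

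$$\sum_{l\in\mathbb Z}h\int_{-1}^1(1-w^2)^Le^{i\theta_l(\tau+hw)}\,dw .$$

On the disc, $\operatorname{Re}\theta_l'$ has a constant sign and modulus at least $4Lj_l/h$, where $j_l$ takes each of the values $1,2,\dots$ twice. Move the contour to $w=x\pm iy$, $y=(1-x^2)/2$, choosing that sign. The new contour lies in the unit disc, and on it

$$|1-w^2|\le4y,\qquad|dw|\le\sqrt2\,dx,\qquad|e^{i\theta_l(\tau+hw)}|\le e^{-4Lj_ly}.$$

Since $4ye^{-4jy}\le1/(ej)$, the sum is at most $4\sqrt2\,h\sum_{j\ge1}(ej)^{-L}\le10he^{-L}$. □

The second estimate is a discrete Nikolskii inequality. See [8] for continuous versions. The proof follows an idea of Halász [12].

**Lemma 4.2.** *Let $g(t)=\sum_jp_j(t)e^{i\xi_jt}$, where the $\xi_j$ are real, the $p_j$ are $\mathbb C^d$-valued polynomials, and $\sum_j(1+\deg p_j)\le N$. Then for every interval $J$ of integers,*

$$\max_J|g|^2\le C_1N^2|J|^{-1}\|g\|_J^2,$$

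*where $C_1$ is an absolute constant.*

*Proof.* Taking $C_1\ge8$, we may assume that $|J|>8N^2$. Put $m=\lfloor|J|/(2N)\rfloor\ge4N$ and $\Phi(x)=m^{-2}|\sum_{l=0}^{m-1}e^{ilx}|^2$. The mean of $\Phi$ over a period is $1/m$. Moreover, $1-\Phi(x)\ge(m^2-1)x^2/(3\pi^2)$ for $|x|\le\pi/m$, and $\Phi(x)\le1/2$ for $\pi/m\le|x|\le\pi$. So the mean of $\ln(1-\Phi)$ is at least $-C/m$, with an absolute $C$.

By the Fejér-Riesz theorem, $1-\Phi(x)=|p(e^{ix})|^2$ for a polynomial $p$ of degree less than $m$ without zeros in the open unit disc. Then $p(1)=0$, and $|p(0)|^2\ge e^{-C/m}$ by Jensen's formula. Put

$$F(\zeta)=\prod_jp(e^{-i\xi_j}\zeta)^{1+\deg p_j}=\sum_lF_l\zeta^l .$$

We have $\sum_lF_lg(t+l)=0$, $\deg F\le|J|/2-1$, $\sum_l|F_l|^2\le1$ and $|F_0|^2\ge e^{-CN/m}$. For $t$ in the left half of $J$, the Cauchy-Schwarz inequality gives $|g(t)|^2\le(e^{CN/m}-1)\|g\|_J^2$. This is the required bound. For the right half, reverse time. □

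**Cells and carriers.** A *cell* is a pair of integers $(b,h)$ such that $h\ge8K$, $n:=K^3h\le b$ and $b+h\le T$. It has a past window $B^-=(b-n,b]$ and a block $B=(b,b+h]$. Put $J=B^-\cup B$. Whenever a cell exists, $K\le T$.

For a real polynomial $\theta$ define

$$[\theta]_0=\operatorname{dist}(\theta'(b),2\pi\mathbb Z),\qquad[\theta]_1=\sum_{l\ge1}\frac{|\theta^{(l+1)}(b)|}{l!}(3n)^l,\qquad[\theta]=[\theta]_0+[\theta]_1 .$$

These quantities satisfy the triangle inequality. Subtracting $2\pi lt$, $l\in\mathbb Z$, from $\theta$ changes neither them nor the values of $e^{i\theta}$ at integers. So we can always pass to a *reduced* form, for which $|\theta'(b)|\le\pi$. For a reduced $\theta$, the number $[\theta]$ is the $\ell_1$-norm of the coefficients of $\theta'$ in the variable $(t-b)/(3n)$. This norm is submultiplicative, and it bounds $|\theta'|$ on the disc $\mathscr D=\{|\zeta-b|\le3n\}$.

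A *carrier* is a reduced polynomial $\psi$ of degree at most $s$ such that $\psi(b)=0$, $[\psi]_1\le1$, and the above coefficients of $\psi'$ are multiples of $1/(sn)$. There are at most $(7sn)^s$ carriers. To each of them assign the space

$$\mathscr T_\psi=\big\{\big(\operatorname{Re}\,p(t)e^{i\psi(t)}\big)_{t\in B}:\ p\in\mathbb C[t],\ \deg p<D\big\},\qquad D=10K^{3s}.$$

**The selection rule.** Call the integers $\tau\in[b-n+h,b-h]$ *centers*. Put $W_\tau(t)=W((t-\tau)/h)$ and

$$S_\tau(v;\psi,\xi)=\sum_tW_\tau(t)v_te^{-i\psi(t)-i\xi t},\qquad\sigma_\tau(\psi)=\max_{\xi\in\frac\pi h\mathbb Z,\ |\xi|\le K/h}|S_\tau(z;\psi,\xi)| .$$

The *score* $\sigma(\psi)$ is the $Kh$-th largest of the numbers $\sigma_\tau(\psi)$. It depends only on the past decisions $z_t$, $t\in B^-$. We use an order statistic because a carrier that merely crosses a strong component correlates with it at few centers.

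Put $\Delta=K^{3s}/h$. Choose $\psi_1,\dots,\psi_k$ in turn: $\psi_l$ has the highest score among the carriers $\psi$ with $[\psi-\psi_{l'}]>2\Delta$ for all $l'<l$. Stop earlier if no such carrier remains. Finally, for *every* carrier $\chi$ put

$$\mathscr V_\chi=\mathscr T_\chi+\sum_l\mathscr T_{\psi_l}.$$

Each of these spaces uses the selected carriers and one free carrier.

We say that $u\in\mathscr C_k(J)$ is *regular* on the cell if

$$[\varphi_j]_1\le1,\qquad[\varphi_j-\varphi_{j'}]_1\le K^{-4}[\varphi_j-\varphi_{j'}]_0\quad\text{for all }j,j'.\tag{4.1}$$

**Lemma 4.3.** *Let $u$ be regular on the cell, and let $z$ be arbitrary. Then $u=p^{-1}\sum_{l=1}^pu^l$ on $B$ for some $1\le p\le k$, where $|u^l_t|\le T^3$ and*

$$\frac1p\sum_{l=1}^p\|u^l-u\|_B^2\le K^6\big(\|u-z\|_{B^-}^2+1\big).\tag{4.2}$$

*Each $u^l$ is uniformly within $2T^{-7}$ of an element of $\mathscr V_\chi^d$ for some carrier $\chi=\chi_l$.*

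*Proof.* Put

$$\varepsilon=T^{-2},\qquad\beta=4L/h,\qquad\mathscr E=\|u-z\|_{B^-}^2,\qquad\Theta=\sqrt{2h\mathscr E}+\varepsilon .$$

Note that $2/n\le\beta$ and $12k\beta\le K/h\le1/8$. By the Cauchy-Schwarz inequality, $|S_\tau(z-u;\psi,\xi)|\le\sqrt{2h\mathscr E}$.

Say that $(\tau,\psi,\xi)$ *rejects* the index $j$ if $\varphi_j(t)-\psi(t)-\xi t$ satisfies the hypothesis of Lemma 4.1. The rejected terms contribute at most $kT\cdot10he^{-L}\le\varepsilon$ in total to $S_\tau(u;\psi,\xi)$.

(1) *Carriers with a high score are close to the selected ones.* Suppose that $[\varphi_j-\psi]>\Delta$ for all $j$. Let $\theta_j$ be a reduced form of $\varphi_j-\psi$. Then $|\theta_j'|\le\pi+2$ on $\mathscr D$.

Discard the centers lying within $4sh$ of a complex root of some $\theta_j'$. There are at most $k(s-1)(8sh+1)<Kh$ of them. For any other center write

$$\theta_j'(t)=\theta_j'(\tau)\prod_\zeta\Big(1+\frac{t-\tau}{\tau-\zeta}\Big),$$

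where $\zeta$ runs over the roots. The coefficient norm of $t-\tau$ is at most $4n$. Therefore

$$\Delta<[\theta_j]\le|\theta_j'(\tau)|(1+K^3/s)^{s-1}\le|\theta_j'(\tau)|K^{3s-3},$$

that is, $|\theta_j'(\tau)|>K^3/h$. On the disc $|t-\tau|\le h$ the product differs from $1$ by at most $e^{1/4}-1<1/2$. So on this disc $\beta\le|\operatorname{Re}\theta_j'-\xi|\le2\pi-\beta$ whenever $|\xi|\le K/h$. All indices are rejected, and $\sigma_\tau(\psi)\le\Theta$. Hence $\sigma(\psi)\le\Theta$.

We have shown that a carrier with score above $\Theta$ lies within $\Delta$ of some $\varphi_j$. It follows that

$$\sigma(\psi)>\Theta\quad\Longrightarrow\quad[\psi-\psi_l]\le2\Delta\ \text{ for some selected }\psi_l.\tag{4.3}$$

Indeed, otherwise $\psi,\psi_1,\dots,\psi_k$ would have scores above $\Theta$ and pairwise distances above $2\Delta$. But two of them would lie within $\Delta$ of the same $\varphi_j$.

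(2) *The energy of a group is spread over many centers.* Join $j$ and $j'$ if $[\varphi_j-\varphi_{j'}]_0\le10\beta$, and call the connected components *groups*. For a group $A$ put

$$f_A(t)=\sum_{j\in A}c_je^{i\varphi_j(t)},\qquad M=\max_J|f_A| .$$

Fix $j_0\in A$. From now on let $\theta_j$ be a reduced form of $\varphi_j-\varphi_{j_0}$, and put $\xi_j=\theta_j'(b)$. For $j\in A$ we have $|\xi_j|\le10k\beta$. So (4.1) gives $|\theta_j'-\xi_j|\le K^{-4}K/h=1/n$ on $\mathscr D$.

Thus $e^{i\theta_j(t)-i\xi_jt}$ is bounded by $e^3$ on $\mathscr D$. By the Cauchy estimates, its Taylor polynomial of degree $L-1$ at $b$ approximates it on $J$ within $31\cdot3^{-L}$. Hence $f_Ae^{-i\varphi_{j_0}}$ is uniformly within $\varepsilon$ on $J$ of a function $g$ as in Lemma 4.2, with $N=kL$.

In the rest of this step and in step (3), assume that $M>1/T$. Then $\varepsilon\le M/K$, and Lemma 4.2 gives

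$$\|f_A\|_J\ge\sqrt{|J|}\Big(\frac{C_0(M-\varepsilon)}{\sqrt{C_1}K}-\varepsilon\Big)\ge\frac{2M\sqrt n}K .$$

In other words, $\|f_A\|_J^2\ge4KhM^2$. Put

$$e_\tau=\sum_tW_\tau(t)^2|f_A(t)|^2,\qquad\omega=\sum_tW(t/h)^2 .$$

Since $W(x)^2\ge1/2$ for $|x|\le1/(2\sqrt L)$, we have $\omega\ge h/(4\sqrt L)\ge h/K$.

For all but at most $5h$ points $t\in J$, the sum of $W_\tau(t)^2$ over the centers equals $\omega$. So $\sum_\tau e_\tau\ge\omega M^2(4K-5)h$. The centers with $e_\tau<\omega M^2/K^2$ contribute at most $\omega M^2Kh$ to this sum, and every $e_\tau$ is at most $\omega M^2$. Since $3K-5\ge K$, we get

$$e_\tau\ge hM^2/K^3\quad\text{for at least }Kh\text{ centers}.\tag{4.4}$$

(3) *A large group has a carrier with a high score.* Take $\varphi_{j_0}$ in reduced form and round the coefficients of its derivative toward zero. This defines a carrier $\chi_A$ with $[\varphi_{j_0}-\chi_A]\le1/n$. For every $j$, the derivative of $\varphi_j(t)-\chi_A(t)-\xi t$ on $\mathscr D$ equals, modulo $2\pi$,

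$$\xi_j-\xi+\delta_j(t),\qquad|\delta_j(t)|\le K^{-4}|\xi_j|+1/n .$$

Let $\Xi=\frac\pi h\mathbb Z\cap[-\pi,\pi)$. Let $\Xi_A$ consist of the $\xi\in\Xi$ such that $|\xi-\xi_j|<2\beta$ for some $j\in A$. Then $|\Xi_A|\le k(16L/\pi+1)\le K$ and $\Xi_A\subset[-K/h,K/h]$. The triple $(\tau,\chi_A,\xi)$ rejects $j$ in each of the following cases.

- $j\in A$ and $\xi\in\Xi\setminus\Xi_A$. Here $|\xi_j-\xi|\ge2\beta$ and $|\delta_j|\le2/n\le\beta$.
- $j\notin A$ and $\xi\in\Xi_A$. Here $|\xi_j-\xi|\ge8\beta$ and $|\delta_j|\le K^{-4}|\xi_j-\xi|+2/n\le|\xi_j-\xi|/2$.

In both cases $|\xi_j-\xi+\delta_j|\le\pi+1$, so the nonzero multiples of $2\pi$ are also avoided.

Take a center from (4.4). Parseval's identity on $2h$ points and the first case give

$$K\max_{\xi\in\Xi_A}|S_\tau(f_A;\chi_A,\xi)|^2\ge2he_\tau-2h\varepsilon^2\ge h^2M^2/K^3 .$$

By the second case, $|S_\tau(z-f_A;\chi_A,\xi)|\le\Theta$ for $\xi\in\Xi_A$. Consequently,

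$$\sigma(\chi_A)\ge hM/K^2-\Theta.\tag{4.5}$$

(4) *The decomposition.* The definition of $\chi_A$ makes sense for every group. Call $A$ *found* if $\sigma(\chi_A)>\Theta$, and *missed* otherwise. For a missed group either $M\le1/T$, or $hM\le2K^2\Theta$ by (4.5). In both cases

$$\|f_A\|_B^2\le hM^2\le16K^4\mathscr E+1 .$$

Let $f_0$ be the sum of $f_A$ over the found groups, and let $A_1,\dots,A_p$ be the missed groups. Put

$$u^l=\operatorname{Re}(f_0+pf_{A_l}).$$

If no group is missed, take $p=1$ and $u^1=u$. The mean of the $u^l$ is $u$, and $|u_t^l|\le k^2T\le T^3$. The left side of (4.2) is a variance, so it is at most

$$\frac1p\sum_l\|u^l-\operatorname{Re}f_0\|_B^2\le k^2(16K^4\mathscr E+1)\le K^6(\mathscr E+1).$$

It remains to approximate $u^l$. If $j\in A$, then $[\varphi_j-\chi_A]\le K/h+2/n\le\Delta$. If $A$ is found, then by (4.3) $\varphi_j$ lies within $3\Delta$ of a selected carrier.

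Now let $[\varphi_j-\psi]\le3\Delta$, and let $\theta$ be a reduced form of $\varphi_j-\psi$. Then $|e^{i\theta}|\le\exp(3eK^{3s})$ on the disc $|\zeta-b|\le eh$. Its Taylor polynomial of degree $D-1$ approximates it on $B$ within $2\exp(3eK^{3s}-D)\le2T^{-10}$. The coefficients of $u^l$ have total norm at most $T^3$. So $u^l$ is within $2T^{-7}$ of $\mathscr V_\chi^d$, where $\chi=\chi_{A_l}$, or $\chi$ is any carrier if no group is missed. □

Regularity fails near the crossings of the frequencies. The next lemma shows that this costs few cells.

**Lemma 4.4.** *Let $u\in\mathscr C_k(I)$, $I\subset[1,T]$. Then $I$ can be partitioned into at most $K^{11}$ pieces. Each piece is either a single round, or the block of a cell with $J\subset I$ on which $u$ is regular.*

*Proof.* Let $Z$ consist of the endpoints of $I$ and the complex roots of all nonzero polynomials $\varphi_j'-\varphi_{j'}'-2\pi l$, $|l|\le2$. Then $|Z|\le7sk^2$. Put $\rho(t)=\operatorname{dist}(t,Z)$.

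Suppose that $b\in I$ and $8K\le h\le\rho(b)/K^8$. Then $n\le\rho(b)/K^5$, so $J\subset I$. The polynomial $\varphi_j'$ is bounded by $5$ on $[b-\rho(b),b+\rho(b)]$. Hence its coefficients in the variable $(t-b)/\rho(b)$ are at most $C_s$, and $[\varphi_j]_1\le C_sK^{-5}\le1$. If $\theta$ is a reduced form of $\varphi_j-\varphi_{j'}$, then either $\theta'\equiv0$ or all roots of $\theta'$ lie in $Z$. Factoring $\theta'$ gives

$$[\theta]\le[\theta]_0(1+3K^{-5})^{s-1}\le[\theta]_0(1+K^{-4}).$$

So (4.1) holds.

Let the first round of $I$ be a piece. Suppose that the rounds up to $b$ are covered, and put $h=\lfloor\rho(b)/K^8\rfloor$. If $h\ge8K$, take $(b,b+h]$ as the next piece. Otherwise take the round $b+1$. The length of this piece is at least $(1+\rho(b))/(16K^9)$, and on it $1+\rho(t)\le2(1+\rho(b))$. So it contributes at least $1/(32K^9)$ to

$$\sum_{t\in I}\frac1{1+\rho(t)}\le2|Z|(1+\ln T)\le7sk^2L .$$

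The number of pieces is at most $1+224sk^2LK^9\le K^{11}$. □

We can now define the algorithm $\mathscr A(k,\nu)$ for the linear game. For each cell and each carrier $\chi$, run the VAW expert on $\mathscr V_\chi$, awake on the block of the cell. Aggregate all these experts as in (2.5). Use the resulting forecaster in steps 1–3 of Section 3, with $Q=K^{17}$.

**Theorem 4.5.** *For every sequence $r_t\in\mathbb B$, every interval $I\subset[1,T]$ and every $u\in\mathscr C_k(I)$, the decisions of $\mathscr A(k,\nu)$ satisfy*

$$\sum_{t\in I}\langle r_t,u_t-z_t\rangle\le\nu\|u-z\|_I^2+\frac{2K^{3s+32}}\nu.\tag{4.6}$$

*The algorithm uses at most $C_sdT^{s+O(1)}$ operations, where the constant in the exponent is absolute.*

*Proof.* By Lemma 3.1 it suffices to verify (3.1) with $\Gamma=K^{3s+15}$. Take the partition from Lemma 4.4. A single round costs at most $4\Lambda^2$.

Consider a block $B$. Let $u^l$ be as in Lemma 4.3, and let $v^l\in\mathscr V_{\chi_l}^d$ approximate $u^l$. Then $\|v^l\|_B^2\le4T^7$ and

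$$\|v^l-q\|_B^2-\|u^l-q\|_B^2\le2T^{-6}(2\Lambda+3T^3)\le\Lambda^2 .$$

We have $\dim\mathscr V_\chi\le2(k+1)D$, and there are at most $T^2(7sT)^s$ experts. So (2.4) and (2.5) give

$$\|\hat q-q\|_B^2\le\|u^l-q\|_B^2+K^{3s+2}\Lambda^2,\qquad l=1,\dots,p.$$

Average over $l$, as in Maurey's argument [19]. The mean of $\|u^l-q\|_B^2$ equals $\|u-q\|_B^2$ plus the left side of (4.2). Since $B^-\subset I$, we get

$$\|\hat q-q\|_B^2\le\|u-q\|_B^2+K^6\|u-z\|_I^2+K^{3s+4}\Lambda^2 .$$

Summing over at most $K^{11}$ pieces proves (3.1).

If $K>T$, there are no cells and nothing is computed. Otherwise $k\le T$, and each $\mathscr V_\chi$ is spanned by $2(k+1)\min(D,h)\le4T^2$ explicit vectors of length at most $T$. For each cell and carrier, the score, the $k$ selection passes, the orthonormal basis and the VAW forecasts take $C_sdT^{O(1)}$ operations. □

Since (4.6) holds on all intervals at once, it also covers components that start, stop or jump in frequency. Each such event adds one more copy of the last term.

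## 5. The dynamic regret bound

We return to regression. Put $G=a(5aR+Y)$. A copy of $\mathscr A(k',\nu)$ is used as follows: it proposes $w_t=5Rz_t$ and receives $r_t=-\nabla\ell_t(w_t)/G\in\mathbb B$. Run one copy for each pair

$$k'\in\{1,2,4,\dots\}\cap[1,12T],\qquad\nu\in\{1,\tfrac12,\tfrac14,\dots\}\cap[1/(2T),1].$$

As in [20], feed their predictions $\langle w_t,x_t\rangle$ as features to a VAW meta-learner, with $\lambda=a^2R^2$. We call the result the *self-selected VAW ensemble*. It depends on $s,T,a,Y,R$, but not on $k,\mu,P,V$.

**Theorem 5.1.** *Assume (2.1). The self-selected VAW ensemble uses at most $C_sdT^{s+O(1)}$ operations. For every $k$ and every non-random comparator (1.1) satisfying (2.2),*

$$\mathsf ER_T(\mathbf u)\le C_s\frac{a^2(aR+Y)^2}{\mu}(k\ln T)^{3s+33}H,\tag{5.1}$$

*where*

$$H=1+T^{1/3}(P/R)^{2/3}+\big(T^{2s+1}V^2\big)^{1/(2s+3)} .$$

*If $d=1$ and $x_t\equiv1$, then (5.1) holds without the expectation, for every bounded label sequence and all such comparators simultaneously.*

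*Proof.* There are $O(\ln^2T)$ copies, so the running time follows from Theorem 4.5.

(1) *Bounding the regret of the meta-learner.* The predictions of the copies are bounded by $5aR$. By (2.3), the regret with respect to each copy is $O((aR+Y)^2\ln^3T)$. Since $\mu\le a^2$, this is absorbed in (5.1). It remains to find one good copy.

Put $\nu^*=5R\mu/(2G)\le1/2$. Every copy has regret at most $6RGT$, which proves the claim if $k>T$ or $\nu^*<1/T$. Otherwise take the copy with $6k\le k'<12k$ and $\nu^*/2<\nu\le\nu^*$. Let $\kappa\le C_s(k\ln T)^{3s+32}$ denote the numerator of the last term of (4.6) for this copy.

(2) *Passing from chirps to general comparators.* We write $u$ as a mean of piecewise chirp sums. For piecewise constant sequences this device appears in [22]. Put $\bar u=u/(5R)$ and $N=\lceil H\rceil$. We claim that

$$\sum_{t=1}^T\langle r_t,\bar u_t-z_t\rangle\le\nu\sum_{t=1}^T|\bar u_t-z_t|^2+\frac{C_s\kappa N\ln T}\nu.\tag{5.2}$$

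The left side is at most $2T$, so we may assume that $N\le T/4$. Put

$$\epsilon=\frac P{RN}+\frac{T^sV}{N^{s+1}} .$$

By the definition of $H$, we have $T\epsilon^2\le4N$. Hence $\epsilon\le1$.

Let $P(t)$ and $V(t)$ be the parts of $P$ and $V$ accumulated up to time $t$. Put $F(t)=(t-1)/T+P(t)/P+V(t)/V$, with $0/0=0$. For $l=0,\dots,m:=\lceil\log_2T\rceil$, the level sets of $\lfloor2^lNF\rfloor$ partition $[1,T]$ into at most $3\cdot2^lN$ intervals. These partitions are nested.

On each interval of level $l$, freeze the amplitudes at the left endpoint, and replace the phases by their Taylor polynomials of degree $s$ at that point. Call the resulting sequence $u^{(l)}$. The interval has diameter less than $T/(2^lN)$, and it carries at most a fraction $1/(2^lN)$ of $P$ and of $V$. Taylor's formula gives

$$|u_t^{(l)}-u_t|\le2^{-l}R\epsilon .$$

If the interval has more than one point, then $T/(2^lN)\ge1$, and the derivatives of the phases change by at most $\epsilon$. So they remain bounded by $\pi+1\le5$. At level $m$ all intervals are single points, so $u^{(m)}=u$.

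Define

$$v^0=u^{(0)},\quad\pi_0=2^{-m};\qquad v^l=u^{(0)}+2^l(u^{(l)}-u^{(l-1)}),\quad\pi_l=2^{-l},\quad1\le l\le m.$$

Then $\sum_l\pi_l=1$, $\sum_l\pi_lv^l=u$ and $|v_t^l-u_t|\le4R\epsilon$. On each interval $I$ of level $l$, the sequence $\bar v^l=v^l/(5R)$ takes values in $\mathbb B$. It is a sum of at most $6k$ complex chirps with coefficients of norm at most $2^m/10\le T$. So it belongs to $\mathscr C_{k'}(I)$, and (4.6) gives

$$\sum_{t=1}^T\langle r_t,\bar v_t^l-z_t\rangle\le\nu\sum_{t=1}^T|\bar v_t^l-z_t|^2+\frac{3\cdot2^lN\kappa}\nu .$$

Average with the weights $\pi_l$, and use $\sum_l\pi_l|\bar v_t^l-z_t|^2\le|\bar u_t-z_t|^2+\epsilon^2$. The additional terms are at most $4N+3(m+1)N\kappa/\nu$. This proves (5.2).

(3) *Using the curvature.* We have

$$\ell_t(w_t)-\ell_t(u_t)=5RG\langle r_t,\bar u_t-z_t\rangle-\tfrac12\langle x_t,w_t-u_t\rangle^2 .$$

Multiply (5.2) by $5RG$ and use the choice of $\nu$:

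$$\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u_t)\big)\le\frac{C_sG^2\kappa N\ln T}\mu+\frac12\sum_{t=1}^T\big(\mu|w_t-u_t|^2-\langle x_t,w_t-u_t\rangle^2\big).$$

This holds for all data and all comparators. The vector $w_t-u_t$ is $\mathscr F_{t-1}$-measurable, so by (2.1) the last sum has nonpositive expectation. If $d=1$ and $x_t\equiv1$, the sum itself is nonpositive. □

For sums of chirps $H=1$, so the regret is polynomial in $k\ln T$. As another example, let the amplitudes be constant and let $\varphi_j(t)=T\phi_j(t/T)$, where $\phi_j\in C^{s+1}[0,1]$ are fixed and $|\phi_j'|\le\pi$. Then $V=O(T^{1-s})$ and $H=O(T^{3/(2s+3)})$.

A standard hypercube argument shows that neither nonconstant term of $H$ can be reduced in order.

**Proposition 5.2.** *Let $d=k=R=Y=1$, $x_t\equiv1$ and $T=Nm$, where $N,m$ are positive integers and $m$ exceeds an absolute constant. For every algorithm there are random labels and a non-random comparator with $\mathsf ER_T(\mathbf u)\ge cN$, where $c>0$ is absolute. This comparator has one representation (1.1) with $V=0$ and $TP^2\le N^3$, and another with $P=0$ and $T^{2s+1}V^2\le C_sN^{2s+3}$.*

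*Proof.* Take a smooth unimodal function $\eta$ with compact support in $(0,1)$, such that $0\le\eta\le1$ and $\eta=1$ on $[1/4,3/4]$. For independent uniform signs $\sigma_l$ put

$$\varphi(t)=\frac1{4\sqrt m}\sum_{l=0}^{N-1}\sigma_l\,\eta(t/m-l),\qquad u_t=\sin\varphi(t).$$

With amplitude $u_t$ and phase $0$ we have $V=0$ and $P\le N/\sqrt m$. With amplitude $-i$ and phase $\varphi$ we have $P=0$ and $V\le C_sNm^{-s-1/2}$. Also $|\varphi'|\le\pi$ for large $m$.

Given the signs, let $y_t=\pm1$ be independent with mean $u_t$. The expected regret is then $\frac12\sum_t\mathsf E(\hat y_t-u_t)^2$. Flipping one sign changes the law of the labels by at most $3m/(16m)=3/16$ in Kullback-Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. So $\hat y_tu_t\le0$ with probability at least $1/4$, and $\mathsf E(\hat y_t-u_t)^2\ge u_t^2/4$. Each of the $N$ segments contributes at least a positive absolute constant. It remains to fix the worst signs. □

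**Remark 5.3.** Piecewise approximation by solutions of constant-coefficient recurrences, which include polynomials and sums of sinusoids, does not reach the bound of Theorem 5.1. Let $u_t=e^{i\pi t^2/(2T)}$, viewed as a sequence in $\mathbb R^2$. For $s\ge2$ it has $k=H=1$.

Suppose that $v$ satisfies a recurrence of order $p\ge1$ with scalar coefficients on an interval $I$, and put $m=\lceil|I|/2\rceil$. The $m\times m$ Hankel matrix of $v$ on $I$ has rank at most $p$. The Hankel matrix of $u$ is, up to unimodular row and column factors, a submatrix of the Fourier matrix of order $2T$. So its operator norm is at most $\sqrt{2T}$. The Eckart-Young theorem gives $m\|u-v\|_I^2\ge m^2-2Tp$, and hence $\|u-v\|_I^2\ge|I|/2-p\sqrt{2T}$. Summing over any partition of $[1,T]$, we get

$$\sum_{t=1}^T|u_t-v_t|^2+\sum_Ip_I\ge\sqrt{T/8}.$$

Thus a bound that pays for both the approximation error and the total order is at least of order $\sqrt T$ on this comparator.

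## 6. Conclusion

We have shown that under (2.1) and (2.2) a sum of oscillations with changing, possibly crossing, frequencies can be tracked at the minimax rate up to a factor $(k\ln T)^{O(s)}$. The exponent of the running time does not depend on the number of components. The ensemble selects its features from its own past predictions, and Lemma 3.1 absorbs the errors of this selection. That lemma does not refer to chirps, so it applies to any comparator class for which (3.1) can be established.

Two limitations remain. The power of $k\ln T$ in (5.1) is large and was not optimized, so the result is asymptotic and we make no claim about practical performance. Also, the lower bound on the feature moments in (2.1) is an assumption that [20] does not need. We do not know whether polylogarithmic regret can be attained for arbitrary features in time polynomial in $k$ and $T$.
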